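# Sharp Independence Threshold for Heterogeneous Chernoff Bounds: Application to Chance-Constrained Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much independence is needed by the tight Bennett-type inequality for heterogeneous sums. Every threshold that it certifies at risk level $\tau$ remains valid, at level $(1+\varepsilon)\tau$, when the variables are only $(2+o(1))\ln(1/\tau)$-wise independent. This holds for any number of variables, and for every Cramér–Chernoff bound with arbitrary marginal laws. The constant $2$ is optimal: with $(2-\delta)\ln(1/\tau)$-wise independence, the risk can reach $\tau^{1-\delta^2/80}$. The proof rests on a Bonferroni-type inequality for numbers of mixed signs. As an application, the convex approximations of the chance-constrained knapsack and Support Vector Machine problems keep their guarantee, up to the factor $1+\varepsilon$, without mutual independence.

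## 1 Introduction

Concentration inequalities turn partial information on random data into confidence bounds, and hence into conservative approximations of chance constraints [10]. Jacquet and Zorgati [9] study the best Chernoff bound available when each summand has its own mean, variance and upper bound. On knapsack and classification problems, they find that it improves on the Chebyshev–Cantelli inequality.

These two inequalities rest on very different hypotheses. Cantelli's needs only pairwise independence. The Chernoff bound factorizes the expectation of a product of $N$ terms, so it assumes mutual independence, with $N$ up to $10\,000$ in [9]. We ask how much of this assumption is really used: *for which $k$ does the same confidence bound hold for $k$-wise independent variables?* Throughout, $\tau\in(0,1)$ is the risk level and $L=\ln(1/\tau)$.

Earlier results under limited independence fall into three groups.

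- **Exact exponent, with $k$ growing with $N$.** Schmidt, Siegel and Srinivasan [13] consider variables in $[0,1]$ with total mean $\mu$. They recover the Chernoff–Hoeffding bound for a deviation $\Delta$ when $k\ge\lceil \Delta/(1-\mu/N)\rceil$. For fair coins this is about $\sqrt{2NL}$. See [12] for recent developments of their method.
- **$k$ of order $L$, with a loss in the exponent.** Moment bounds [1, 13] give Chernoff-like tails, and Skorski [14] made them optimal up to constants. Bun and Steinke [5] showed that order $L$ is necessary. Moments of the sum cannot recover the exact heterogeneous exponent (Appendix A).
- **One special event.** For $N$ bits with the same mean $p$ and $k$ even, Benjamini, Gurel-Gurevich and Peled [2] bound the probability that all bits equal $1$ by $p^N/\mathbb P[\mathrm{Bin}(N,1-p)\le k/2]$. So $k\approx 2L$ suffices for this event. Peled, Yadin and Yehudayoff [11] give lower bounds for $k\le cNp(1-p)$, with an unspecified constant $c$.

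In this paper, we keep the exact exponent with an order $k$ that does not depend on $N$, and we find its leading constant. For fixed $\varepsilon\in(0,1]$, the least order that guarantees risk at most $(1+\varepsilon)\tau$ is

$$2L+O\big(\sqrt{L\ln L}\big)\qquad(\tau\to0),$$

see Theorem 3.3. The upper bound (Theorem 2.5) is explicit and holds for arbitrary marginals.

We expand a product around its mean in elementary symmetric polynomials. This idea comes from Gopalan, Meka, Reingold, Trevisan and Vadhan [7] and from Gopalan and Yehudayoff [8], who control the remainder by two consecutive terms. Their estimates are designed for small total variance and lose a factor exponential in the degree. Our main tool, Proposition 2.4, is a one-sided estimate whose loss is linear in the degree.

Section 2 proves the tail bound. Section 3 gives the matching counterexample and locates the threshold. Section 4 treats chance constraints.

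**Notations.** Variables are *$k$-wise independent* if every subfamily of at most $k$ of them is independent. We write $\Pi_a$ for a Poisson variable of mean $a$, and $\|\cdot\|_2$ for the $L^2$ norm. Constant polynomials count as real-rooted.

## 2 On the Cramér–Chernoff bound under limited independence

We start from the inequality studied in [9].

**Proposition 2.1 (Refined Bennett inequality [3, 9, 10]).** *Let $X_1,\dots,X_N$ be centered, with $X_i\le b_i$ and $\mathrm{Var}(X_i)\le\sigma_i^2$, where $b_i,\sigma_i>0$. Put $\gamma_i=\sigma_i^2/b_i^2$. Then, for $t\ge0$,*

$$\ln\mathbb E[e^{tX_i}]\le\psi_i(t):=\ln\frac{\gamma_ie^{tb_i}+e^{-t\gamma_ib_i}}{1+\gamma_i}.\tag{1}$$

*If the $X_i$ are independent, then $\mathbb P[\langle\lambda,X\rangle\ge d]\le\tau$ for all $\lambda\in\mathbb R_+^N$ and $d$ such that*

$$\inf_{t\ge0}\Big\{-td+\sum_{i=1}^N\psi_i(t|\lambda_i|)\Big\}\le\ln\tau.\tag{2}$$

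*If moreover $|X_i|\le b_i$, the weights may have arbitrary signs.*

Inequality (1) concerns one variable at a time. Independence enters only through the expectation of a product, so we first study products deterministically.

For $z\in[-1,\infty)^N$, write

$$F(x)=\prod_{i=1}^N(1+xz_i)=\sum_{j\ge0}e_jx^j,\qquad s_r=\sum_{j=0}^re_j .$$

Thus $e_j=e_j(z)$ is the $j$-th elementary symmetric polynomial, with $e_0=1$ and $e_j=0$ for $j>N$. We use the following classical facts.

**Lemma 2.2 (Rolle, Laguerre).** *Let $p$ be a real-rooted polynomial and $c\in\mathbb R$. Then $p'-cp$ is real-rooted, $p'/p$ is nonincreasing on every interval free of zeros of $p$, and $p'^2\ge pp''$ on $\mathbb R$.*

*Proof.* We may assume that $p$ is nonconstant. Rolle's theorem, applied to $e^{-cx}p(x)$, gives $\deg p-1$ real zeros of $p'-cp$, counted with multiplicity. At most one zero remains, and it must be real. The other claims follow by differentiating $p'/p=\sum_\rho(x-\rho)^{-1}$, where $\rho$ runs over the zeros of $p$. ∎

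Call $z$ *generic* if its entries are distinct and greater than $-1$, and $e_1,\dots,e_N$ are nonzero. Call $r\in\{0,\dots,N\}$ a *peak* if $e_r>0>e_{r+1}$ or $r=N$.

When all $z_i$ are negative, Bonferroni's inequalities say that $F(1)\le s_r$ at every peak. This remains true for mixed signs.

**Lemma 2.3 (Bonferroni inequality at a peak).** *If $z$ is generic and $r$ is a peak, then $F(1)\le s_r$.*

*Proof.* For $r=N$ there is equality. For $0\le r<N$, define

$$B_r(x)=\sum_{j=0}^r\frac{F^{(j)}(x)}{j!}(1-x)^j-F(1).$$

Then $B_r(0)=s_r-F(1)$, $B_r(1)=0$ and $B_r'(x)=F^{(r+1)}(x)(1-x)^r/r!$. We prove by induction on $r$ that, for $x\in[0,1]$,

$$F^{(r)}(x)\ge0\ge F^{(r+1)}(x)\quad\Longrightarrow\quad B_r(x)\ge0 .\tag{3}$$

The lemma is the case $x=0$.

The polynomial $F$ is positive on $[0,1]$ and has $N$ simple real zeros. By Rolle's theorem, the zeros of $F^{(r)}$ are also real and simple.

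Assume the left side of (3). Let $x'$ be the first zero of $F^{(r)}$ in $[x,1]$, or $x'=1$ if there is none. On $[x,x')$, the function $F^{(r)}$ is positive and $F^{(r+1)}/F^{(r)}$ is nonincreasing. Hence $F^{(r+1)}\le0$ on $[x,x']$, and $B_r(x)\ge B_r(x')$.

If $x'=1$, we are done. This is always the case when $r=0$.

Otherwise $r\ge1$ and $F^{(r)}(x')=0$. This zero is simple, so $F^{(r+1)}(x')<0$. Lemma 2.2, applied to $F^{(r-1)}$, gives $F^{(r-1)}(x')F^{(r+1)}(x')\le0$. Therefore $F^{(r-1)}(x')\ge0=F^{(r)}(x')$. By induction, $B_r(x')=B_{r-1}(x')\ge0$. ∎

We deduce that a large product is always detected by the first terms of its expansion.

**Proposition 2.4 (Truncation).** *Let $z\in[-1,\infty)^N$ and $a>0$ satisfy $F(1)\ge e^a$. Let $m\ge1$ be an integer. Then*

1. $\displaystyle\max_{0\le r\le m}s_r\ge\sum_{j=0}^m\frac{a^j}{j!}$;
2. *if $a\le m$, then* $\;s_m+2\sqrt m\,|e_m|+m\,|e_m-e_{m-1}|\ge e^a$.

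*Proof.* If $m\ge N$, then $s_m=F(1)$ and both claims are clear. Assume $m<N$. An arbitrarily small increase of the entries makes $z$ generic and preserves the hypothesis. By continuity, we may assume that $z$ is generic.

*Item 1.* Let $r$ be the first peak, so that $e_0,\dots,e_r>0$. By Lemma 2.3, $s_r\ge e^a$, which settles the case $r\le m$.

Suppose $r>m$. By Lemma 2.2, the positive sequence $j!\,e_j=F^{(j)}(0)$, $0\le j\le r$, is log-concave. It starts at $1$, so $(j!\,e_j)^{1/j}$ is nonincreasing for $1\le j\le r$. If $m!\,e_m\ge a^m$, then $e_j\ge a^j/j!$ for all $j\le m$, and we are done. Otherwise $e_j\le a^j/j!$ for $m\le j\le r$, and

$$s_m=s_r-\sum_{m<j\le r}e_j\ge e^a-\sum_{j>m}\frac{a^j}{j!}=\sum_{j=0}^m\frac{a^j}{j!}.$$

*Item 2.* We proceed in three steps.

*Step 1: Poisson weights.* Let $w_j=m^j/j!$ for $j\ge0$, and $w_j=0$ for $j<0$. Then $w_j\le w_m=w_{m-1}$ and $(j-m)w_j=m(w_{j-1}-w_j)$. Telescoping gives

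$$\sum_{j\ge m}(j-m)w_j=\sum_{j\le m}(m-j)w_j=m\,w_m.\tag{4}$$

Let $(\eta_n)_{n\ge0}$ be either $(w_{m+n}/w_m)$ or $(w_{m-n}/w_m)$, and let $\kappa=\sum_n\eta_n$. Since $0\le\eta_n\le1$, we have $\kappa^2\le\kappa+2\sum_nn\eta_n=\kappa+2m$. Hence $\kappa\le(1+\sqrt{1+8m})/2\le2\sqrt m$, that is,

$$\sum_{j\ge m}w_j\le2\sqrt m\,w_m,\qquad\sum_{j\le m}w_j\le2\sqrt m\,w_m.\tag{5}$$

*Step 2: shape of the coefficients between two peaks.* Put $x_j=e_j/w_j$ for $j\ge0$, and $y_j=x_j-x_{j-1}$ for $j\ge1$. Then

$$x_j=m^{-j}F^{(j)}(0),\qquad y_{j+1}=m^{-j}(F'/m-F)^{(j)}(0).$$

Lemma 2.2 therefore gives

$$x_j^2\ge x_{j-1}x_{j+1}\quad(j\ge1),\qquad y_j^2\ge y_{j-1}y_{j+1}\quad(j\ge2).\tag{6}$$

Let $r^+$ be the first peak with $r^+\ge m$. Let $r^-$ be the last peak with $r^-<m$, or $r^-=-1$ if there is none. Put $J=\{r^-+1,\dots,r^+\}$. Within $J$, a positive $x_j$ is never followed by a negative one.

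Consider $j\in J\setminus\{0\}$ with $y_j\le0$.

- (a) Suppose $x_j>0$. Then (6) gives $x_{j+1}\le x_j^2/x_{j-1}\le x_j$. By iteration, $y_i\le0$ for all later $i\in J$.
- (b) Suppose $x_j<0$. If $j-1\in J$, then $x_j\le x_{j-1}<0$, so $j\ge2$, and (6) gives $x_{j-2}\ge x_{j-1}^2/x_j\ge x_{j-1}$. By iteration, $y_i\le0$ for all earlier $i\in J$.

So the indices $j\in J\setminus\{0\}$ with $y_j>0$ form an interval. On that interval $y$ is log-concave by (6). Hence $\max(y_j,0)$ is unimodal on $J\setminus\{0\}$.

*Step 3: conclusion.* There are three cases.

*First case: $y_j\le|y_m|$ for all $j\in J$ with $j>m$.* For these $j$ we have $x_j\le|x_m|+(j-m)|y_m|$. By Lemma 2.3,

$$e^a\le s_{r^+}\le s_m+\sum_{j>m}w_j\big(|x_m|+(j-m)|y_m|\big).$$

*Second case: the first case fails and $r^-\ge0$.* By unimodality, $y_j\le|y_m|$ for all $j\in J$ with $j\le m$. For these $j$ we have $-x_j\le|x_m|+(m-j)|y_m|$. By Lemma 2.3,

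$$e^a\le s_{r^-}\le s_m+\sum_{j\le m}w_j\big(|x_m|+(m-j)|y_m|\big).$$

*Third case: the first case fails and $r^-=-1$.* Now $x_j>0$ throughout $J$, and $y_j>0$ for some $j\in J$ with $j>m$. By (a), $y_1,\dots,y_m>0$. Thus $x_0,\dots,x_m\ge1$, and

$$e^a\le e^m=\sum_{j\ge0}w_j\le s_m+|x_m|\sum_{j>m}w_j .$$

In each case we conclude by (4) and (5), because $w_m|x_m|=|e_m|$ and $w_m|y_m|=|e_m-e_{m-1}|$. ∎

We now return to random variables. For real $X_1,\dots,X_N$, set

$$\Lambda(t)=\sum_{i=1}^N\ln\mathbb E[e^{tX_i}]\in(-\infty,+\infty],\qquad I(d)=\sup_{t\ge0}\{td-\Lambda(t)\}.$$

These functions depend only on the marginals, and $e^{-I(d)}$ is the Cramér–Chernoff bound of the independent case. We also need Landau's constant

$$G_m=\sum_{j=0}^mc_j^2\le1+\frac{1+\ln m}{\pi},\qquad\text{where }c_j=4^{-j}\binom{2j}{j}.$$

The estimate follows from $c_j^2\le1/(\pi j)$ for $j\ge1$.

**Theorem 2.5 (Chernoff bound under limited independence).** *Let $m\ge1$, let $X_1,\dots,X_N$ be $2m$-wise independent, and suppose that $I(d)\ge L$. Then*

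$$\mathbb P\Big[\sum_iX_i\ge d\Big]\le\frac{G_m^2}{\mathbb P[\Pi_L\le m]^2}\;\tau .\tag{7}$$

*If $m\ge L$, then also*

$$\mathbb P\Big[\sum_iX_i\ge d\Big]\le\Big(1+(m+2\sqrt m)\sqrt{\mathbb P[\Pi_L\ge m-1]}\Big)^2\,\tau .\tag{8}$$

*In particular, if the variables of Proposition 2.1 are only $2m$-wise independent, these bounds hold for $\mathbb P[\langle\lambda,X\rangle\ge d]$ whenever (2) holds.*

*Proof.* The right sides are continuous in $L$. Replacing $L$ by $L'<L$ and letting $L'\uparrow L$, we may assume $I(d)>L$.

Let $h(t)=td-\Lambda(t)$, and pick $t_1$ with $h(t_1)>L$. By dominated convergence, $h$ is continuous on $[0,t_1]$, and $h(0)=0$. Let $t$ be the *smallest* positive solution of $h(t)=L$. Then $a:=h(t/2)\le L$. Define

$$Z_i=\frac{e^{tX_i/2}}{\mathbb E[e^{tX_i/2}]}-1,\qquad v_i=\mathbb E[Z_i^2],\qquad D=\sum_i\ln(1+v_i).$$

We have $D=\Lambda(t)-2\Lambda(t/2)=2a-L$. Consequently

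$$0\le D\le L,\qquad 0<a\le L,\qquad e^{D-2a}=\tau .$$

On the event $\{\sum_iX_i\ge d\}$ we have $\prod_i(1+Z_i)\ge e^a$, so Proposition 2.4 applies to $z=Z$. From now on, $e_j$ and $s_r$ are evaluated at $Z$.

If $|A|,|B|\le m$, the centered variables $(Z_i)_{i\in A\cup B}$ are independent. Hence $\mathbb E[\prod_{i\in A}Z_i\prod_{i\in B}Z_i]$ equals $\prod_{i\in A}v_i$ when $A=B$, and vanishes otherwise. It follows that $e_0,\dots,e_m$ are orthogonal, with

$$\|e_j\|_2^2=\sum_{|A|=j}\prod_{i\in A}v_i=e^D\,\mathbb P[M=j].$$

Here $M$ is a sum of independent Bernoulli variables with means $v_i/(1+v_i)$. Since $v_i/(1+v_i)=\mathbb P[\Pi_{\ln(1+v_i)}\ge1]$, the variable $M$ is stochastically dominated by $\Pi_D$, and hence by $\Pi_L$. Therefore

$$\|s_m\|_2^2\le e^D,\qquad\|e_m\|_2^2\le\|e_m-e_{m-1}\|_2^2\le e^D\,\mathbb P[\Pi_L\ge m-1].$$

If $m\ge L$, then $a\le m$. Item 2 of Proposition 2.4 and Markov's inequality bound the probability by

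$$e^{-2a}\,\big\|s_m+2\sqrt m\,|e_m|+m|e_m-e_{m-1}|\big\|_2^2 .$$

The triangle inequality now gives (8).

For (7) we use the Rademacher–Menshov maximal inequality, and recall its standard proof by factorization. Since $\sum_jc_jx^j=(1-x)^{-1/2}$, we have $\sum_{i+j=n}c_ic_j=1$ for all $n$. Setting $U_n=\sum_{j\le n}c_{n-j}e_j$, we get $s_r=\sum_{n\le r}c_{r-n}U_n$. The Cauchy–Schwarz inequality and orthogonality give

$$\mathbb E\Big[\max_{r\le m}s_r^2\Big]\le G_m\sum_{n\le m}\mathbb E[U_n^2]\le G_m^2e^D .$$

By item 1 of Proposition 2.4, on our event

$$\max_{r\le m}s_r\ge e^a\,\mathbb P[\Pi_a\le m]\ge e^a\,\mathbb P[\Pi_L\le m].$$

Markov's inequality gives (7).

For the last statement, apply the theorem to the variables $\lambda_iX_i$. By (1), used for $-X_i$ when $\lambda_i<0$, condition (2) implies $I(d)\ge L$. ∎

**Remark 2.1.** It is known that $\mathbb P[\Pi_m\le m]\ge1/2$ for every integer $m$ [15]. Taking $L=\min\{m,I(d)\}$ in (7) gives, for all $d$,

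$$\mathbb P\Big[\sum_iX_i\ge d\Big]\le4G_m^2\,e^{-\min\{m,\,I(d)\}} .$$

At order exactly $2\lceil L\rceil$, the risk is thus multiplied by at most $O((\ln\ln(1/\tau))^2)$ as $\tau\to0$.

**Remark 2.2.** Theorem 2.5 covers every inequality obtained by estimating the marginal moment-generating functions, including all those classified in [9, Figure 1]. It also applies to products. If $Y_i>0$ are $2m$-wise independent with $\mathbb E[Y_i]\le1$, then $\mathbb P[\prod_iY_i\ge1/\tau]$ obeys the same bounds: take $X_i=\ln Y_i$ and $d=L$.

## 3 Computing the required order of independence

For $\varepsilon>0$, let $k(\tau,\varepsilon)$ be the least $k\ge1$ with the following property. For every $N$, every $k$-wise independent family with the one-sided marginal conditions of Proposition 2.1, and all $\lambda\in\mathbb R_+^N$ and $d$ satisfying (2),

$$\mathbb P[\langle\lambda,X\rangle\ge d]\le(1+\varepsilon)\tau .$$

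To bound $k(\tau,\varepsilon)$ from below, we use duality between distributions and polynomials, as in [2, 5, 11]. We work on the unit circle, where the extremal problem has a short solution.

**Lemma 3.1.** *Let $1\le k<2L$. Every complex polynomial $p$ of degree at most $k$ satisfies*

$$|p(0)|\le\exp\Big(-\frac{(2L-k)^2}{8\pi^2L}\Big)\max_{|\zeta|=1}\big|p(\zeta)e^{L\zeta}\big| .$$

*Proof.* Assume $p(0)\ne0$. Replacing a factor $\zeta-\beta$ with $|\beta|<1$ by $1-\bar\beta\zeta$ preserves the modulus on the circle and increases $|p(0)|$. By continuity, we may thus assume

$$p(\zeta)=p(0)\prod_{l=1}^k(1-\beta_l\zeta),\qquad|\beta_l|<1 .$$

Normalize the maximum to $1$. The function $f(\theta)=-\ln|p(e^{i\theta})|-L\cos\theta$ is then nonnegative, so its Fourier coefficients satisfy $|f_j|\le f_0$. Expanding the logarithms gives

$$f_0=-\ln|p(0)|,\qquad\sum_l\beta_l^j=2jf_j+L\,\mathbf 1_{\{j=1\}}\quad(j\ge1).\tag{9}$$

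For $n\ge3$, consider Fejér's nonnegative trigonometric polynomial [6]

$$\frac2n\Big|\sum_{j=1}^{n-1}(-1)^j\sin\frac{\pi j}{n}\;e^{ij\theta}\Big|^2=1+2\sum_{j=1}^{n-2}K_j\cos j\theta .$$

Its coefficients satisfy $K_1=-\cos(\pi/n)$ and $|K_j|\le1$. By the minimum principle, the harmonic function $1+2\,\mathrm{Re}\sum_jK_j\zeta^j$ is nonnegative on the unit disc. Summing its values at $\beta_1,\dots,\beta_k$ and using (9), we get

$$0\le k-2L\cos\frac\pi n+2(n-1)(n-2)f_0 .$$

Let $\delta=2-k/L\in(0,2)$ and $n=\lceil\pi\sqrt{2/\delta}\,\rceil\ge4$. Then $2\cos(\pi/n)\ge2-\pi^2/n^2\ge2-\delta/2$, and $(n-1)(n-2)\le2\pi^2/\delta$. Hence $f_0\ge\delta^2L/(8\pi^2)$, as claimed. ∎

**Proposition 3.2 (Failure below $2L$).** *Let $1\le k<2L$. For all large $N$, there are $k$-wise independent variables with the one-sided marginal conditions of Proposition 2.1, and a threshold $d$ satisfying (2) with $\lambda=(1,\dots,1)$, such that*

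$$\mathbb P\Big[\sum_iX_i\ge d\Big]\ge A\tau,\qquad\text{where }A=\exp\frac{(2L-k)^2}{80L}.$$

*Proof.* Let $q=1-\tau^{1/N}$ and

$$W(\zeta)=\Big(1+\frac{q\zeta}{1-q}\Big)^{N-k}.$$

As $N\to\infty$, we have $W(\zeta)e^{-L\zeta}\to1$ uniformly on the unit circle. Since $8\pi^2<80$, Lemma 3.1 shows that, for $N$ large,

$$|p(0)|\le A^{-1}\max_{|\zeta|=1}|p(\zeta)W(\zeta)|\qquad\text{whenever }\deg p\le k .$$

By the Hahn–Banach and Riesz theorems, there is a complex measure $\nu$ on the circle, of total variation at most $1/A$, such that $\int pW\,d\nu=p(0)$ for all these $p$.

Let $P$ be the product Bernoulli$(q)$ law on $\{0,1\}^N$, so that $P(0)=\tau$. Write $|\xi|=\sum_i\xi_i$, and set

$$Q(\xi)=P(\xi)\Big(1+A\,\mathbf 1_{\{\xi=0\}}-A\,\mathrm{Re}\int\zeta^{|\xi|}\,d\nu(\zeta)\Big).$$

The bound on $\nu$ gives $Q\ge0$ and $Q(0)\ge A\tau$.

Let $g$ be a real function of at most $k$ coordinates. Then $\mathbb E_P[g(\xi)\zeta^{|\xi|}]=p(\zeta)W(\zeta)$ for a polynomial $p$ of degree at most $k$, and $p(0)=g(0)P(0)$. Consequently

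$$\sum_\xi g(\xi)Q(\xi)=\mathbb E_P[g]+A\,g(0)P(0)-A\,p(0)=\mathbb E_P[g].$$

So $Q$ is a probability law, under which the $\xi_i$ are $k$-wise independent Bernoulli$(q)$ variables.

Take $X_i=q-\xi_i$, $b_i=q$, $\sigma_i^2=q(1-q)$ and $d=Nq$. Then

$$-td+\sum_i\psi_i(t)=N\ln(1-q+qe^{-t})\longrightarrow\ln\tau\qquad(t\to\infty),$$

so (2) holds. The event $\{\sum_iX_i\ge d\}$ is $\{\xi=0\}$. ∎

In particular, if $k\le(2-\delta)L$, the risk can be as large as $\tau^{1-\delta^2/80}$, so the exponent itself is lost. Combining this with Theorem 2.5 answers our question.

**Theorem 3.3 (Sharp threshold).** *Let $\varepsilon\in(0,1]$ and $u=4\ln\big(10(L+1)/\varepsilon\big)$. Then*

$$2L-\sqrt{80L\ln(1+\varepsilon)}\;\le\;k(\tau,\varepsilon)\;\le\;2L+2\sqrt{2Lu}+\tfrac23u+4 .$$

*In particular, for fixed $\varepsilon$, we have $k(\tau,\varepsilon)/\ln(1/\tau)\to2$ as $\tau\to0$.*

*Proof.* If an order $k<2L$ has the required property, Proposition 3.2 forces $(2L-k)^2\le80L\ln(1+\varepsilon)$. This is the lower bound.

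For the upper bound, take

$$m(\tau,\varepsilon)=\big\lceil L+\sqrt{2Lu}+u/3\big\rceil+1 .\tag{10}$$

Bernstein's inequality for the Poisson law states that $\mathbb P[\Pi_L\ge L+\sqrt{2Lu}+u/3]\le e^{-u}$, see [4, Chapter 2].

Put $R=10(L+1)/\varepsilon\ge10$, so that $e^{-u/2}=R^{-2}$. Using $\sqrt{2Lu}\le L+u/2$ and $\ln R\le0.24R$, we get

$$m\le2(L+1)+\tfrac{10}{3}\ln R\le R .$$

The factor in (8) is therefore at most $(1+3m/R^2)^2\le(1+0.3\varepsilon)^2\le1+\varepsilon$. Hence $k(\tau,\varepsilon)\le2m$. ∎

**Remark 3.1.** No finite order gives $\varepsilon=0$. Keep the notation of the proof of Proposition 3.2. For any $N\ge2$ and small $\eta>0$, the law $P(\xi)+\eta(-1)^{|\xi|}$ is $(N-1)$-wise independent, has the same marginals as $P$, and has risk $\tau+\eta$.

**Numerical values.** Table 1 evaluates the lower bound of Theorem 3.3 and the upper bound (8) for $\varepsilon=0.05$. The sufficient orders hold for every $N$ and all marginals. For comparison, the condition of [13] for the exact bound asks for an order of about $265$ with $10\,000$ fair coins at $\tau=0.03$.

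| $\tau$ | $2\ln(1/\tau)$ | Necessary order | Sufficient order |
|---|---|---|---|
| $0.03$ | 7.0 | 4 | 34 |
| $10^{-3}$ | 13.8 | 9 | 50 |
| $10^{-6}$ | 27.6 | 21 | 76 |

*Table 1: Bounds on the order of independence that guarantees risk at most $1.05\,\tau$.*

## 4 Application to Chance-Constrained Programming

In [9, 10], the chance constraint $\mathbb P[\langle\lambda,X\rangle\ge d]\le\tau$ is replaced by the convex constraint

$$\sum_{i=1}^N\theta\,\psi_i\big(|\lambda_i|/\theta\big)+\theta\ln(1/\tau)\le d,\qquad\theta>0 .\tag{11}$$

This constraint can be used under limited independence with no change of form.

**Proposition 4.1.** *Let $\varepsilon\in(0,1]$ and $\tau'=\tau/(1+\varepsilon)$. Assume the marginal and sign conditions of Proposition 2.1, and let $m(\cdot,\cdot)$ be given by (10).*

1. *If $X$ is $2m(\tau,\varepsilon)$-wise independent, then (11) implies $\mathbb P[\langle\lambda,X\rangle\ge d]\le(1+\varepsilon)\tau$.*
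2. *If $X$ is $2m(\tau',\varepsilon)$-wise independent, then (11) implies $\mathbb P[\langle\lambda,X\rangle\ge(1+\varepsilon/L)d]\le\tau$.*

*Proof.* Constraint (11) gives (2) with $t=1/\theta$. Item 1 follows from Theorem 2.5 and the estimate of the factor in (8) made in the proof of Theorem 3.3.

By Jensen's inequality $\psi_i\ge0$, so (11) implies $\theta\le d/L$. Hence $(\lambda,(1+\varepsilon/L)d,\theta)$ satisfies (11) at level $\tau'$. Item 2 is then item 1 at that level. ∎

### 4.1 Chance-constrained binary knapsack problem

Let the weights $\omega$ have mean $\bar\omega$, let $y\in\{0,1\}^N$ be the selection, and let $C$ be the capacity. The Bennett formulation of [9] is (11) with $X=\omega-\bar\omega$, $\lambda=y$ and $d=C-\langle\bar\omega,y\rangle$.

Take the level $\tau=3\%$ used there. By Table 1, every feasible solution overflows with probability at most $3.15\%$ as soon as any $34$ of the weights are independent. This holds for any number of items, and the cutting-plane algorithm of [9] needs no modification.

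### 4.2 Distributionally robust Support Vector Machine problem

Consider a training point $x$ with mean $\bar x$, label $l\in\{-1,1\}$ and slack $\xi$. The constraint $\mathbb P[l(\langle w,x\rangle+w_0)\le1-\xi]\le\tau$ corresponds to

$$X=x-\bar x,\qquad\lambda=-lw,\qquad d=l(\langle w,\bar x\rangle+w_0)-1+\xi .$$

With two-sided bounds on the noise, Proposition 4.1 applies to each training point separately. The order of independence required among the coordinates of a point does not grow with the dimension.

## 5 Conclusion and perspectives

Up to a factor $1+\varepsilon$ in the risk, the tight heterogeneous Bennett bound needs $(2+o(1))\ln(1/\tau)$-wise independence, and no less. The same order suffices for every Cramér–Chernoff bound.

Two questions are left open. First, the example of Proposition 3.2 uses only an upper bound on each variable. Under the two-sided condition $|X_i|\le b_i$, our sufficient order still applies, but the best constant may be smaller than $2$. For $\varepsilon<1$ it is at least $1/\ln2$: uniform signs conditioned to have product $1$ are $(N-1)$-wise independent, and they double the risk at $\tau=2^{-N}$. Second, for $k=cL$ with $c<2$, Remark 2.1 and Proposition 3.2 bound the worst-case exponent from both sides but do not determine it.

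## A Comparison with the moment method

The moment method uses $k$-wise independence only through the first $k$ moments of the sum. The following example shows why this is not enough for heterogeneous variables.

Let $X_i=\pm2^{-i}$, $i\ge1$, with independent fair signs, and take $b_i=\sigma_i=2^{-i}$. The full sum is uniform on $[-1,1]$, and

$$\sum_i\psi_i(t)=\ln\frac{\sinh t}{t}\le t-\ln(2t).$$

Choosing $t=e/(2\tau)$ shows that $d=1-2\tau/e$ satisfies (2) with unit weights, for the full sum and for every partial sum.

The Gauss–Lobatto quadrature with $n$ nodes, normalized to total mass $1$, is a probability law on $[-1,1]$. It has the same first $2n-3$ moments as the uniform law, and it puts mass $1/(n(n-1))$ at the point $1$. For the full sum, a bound based only on $k$ moments therefore needs $k$ of order at least $\tau^{-1/2}$ to certify risk $O(\tau)$ at $d$. Theorem 2.5 needs only $k\sim2\ln(1/\tau)$, uniformly in the number of terms.
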